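# What Does It Cost Not to Know the Clusters?

Claude

*Autonomous unpublished manuscript*

## Abstract

Design-based theory advises researchers to cluster at the level at which treatment was assigned. In observational studies, that level is often unknown. We determine how accurately an average treatment effect can be estimated when assignment is partially clustered, potential outcomes are fixed and bounded but otherwise arbitrary, and the clusters are known only to be contiguous. With $n$ units and known clusters, the optimal error is of order $n^{-1/2}$. With unknown clusters, it is of order $n^{-1/3}$ on a line and $n^{-1/4}$ on a map. The same rates govern the shortest valid confidence intervals, and the loss disappears if treatment effects are constant. We propose a closed-form estimator that attains these rates without estimating the clusters. On the line, we also construct a single confidence interval whose length is optimal for every cluster size and every strength of clustering.

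## 1. Introduction

Suppose you want the effect of a social program on the households that live along a highway, or in a city. Local offices differed in how hard they promoted the program, so households served by the same office had the same chance of enrolling. Your data record where each household lives, but not which office served it. You do not know how many offices there were, and some households may have been handled individually. How wide must your confidence interval be?

Abadie, Athey, Imbens, and Wooldridge (2023), henceforth AAIW, give the framework in which to ask this question. They hold potential outcomes fixed and let each cluster draw its own assignment probability. They show that the appropriate clustering is determined by sampling and assignment, and that conventional cluster standard errors can be far too large. Their procedures take the clusters as given. This article keeps their assignment process and removes that information. Table 1 summarizes what we find.

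**Table 1. Order of the optimal error and of the optimal interval length**

| Information available to the researcher | Order |
|---|---|
| The clusters are known | $n^{-1/2}$ |
| Unknown clusters on a line or a map, constant effect | at most $n^{-1/2}$ |
| The clusters are unknown intervals on a line | $n^{-1/3}$ |
| The clusters are unknown compact regions on a map | $n^{-1/4}$ |
| $m\le\sqrt n$ equal recorded clusters, with up to a fraction $\varepsilon$ of units assigned individually | $n^{-1/2}+\min\{m^{-1/2},\varepsilon\}$ |
| Nothing is known about the clusters | $1$ |

One might expect that knowing the clusters almost exactly is as good as knowing them. It is not, for the following reason. A unit that lies within a cluster's territory but is assigned separately does not share the cluster's assignment probability. Estimators that reweight within clusters therefore misweight it. If a fraction $\varepsilon$ of units are of this kind and their treatment effects are atypical, the bias is of order $\varepsilon$. The trace they leave in the data is a correlation of order $\varepsilon$ between the clusters' treatment rates and their treated outcomes. With $m$ clusters, however, correlations of order $m^{-1/2}$ arise by chance. Below that level, the data cannot separate the two explanations.

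We make three contributions. The first is a lower bound that turns this argument into a statement about all estimators. When the scale of the clusters is known but their boundaries are not, no method improves in order on the better of least squares and nearest-neighbor matching.

The second, our main result, concerns the case where the number, sizes and boundaries of the clusters are all unknown. Single units may sit next to clusters that contain half the population. Neither least squares nor matching is then uniformly consistent. We construct an estimator that acts like matching inside large clusters and like least squares among small ones, and prove that it is rate optimal.

The third is a confidence interval that is valid in finite samples and uses the treatment data to decide how wide to be. On the line, it is as short in order as the best interval available to a researcher who is told the scale and strength of the clustering.

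Earlier design-based work on clustering assumes that the relevant groups, or the whole assignment distribution, are known (Barrios, Diamond, Imbens, and Kolesár, 2012; Xu and Yap, 2024; Klosin and Roth, 2026). Ibragimov and Müller (2016) and MacKinnon, Nielsen, and Webb (2023) test one given level of clustering against another. Cai (2021) and Cao, Hansen, Kozbur, and Villacorta (2021) learn clusters from the data. These articles, like Conley (1999) and Müller and Watson (2022), seek valid inference for a given estimator under restrictions on dependence. We ask what any estimator can achieve, and we place no restriction on the spatial pattern of the outcomes. Slow optimal rates also appear in Leung (2022) and Faridani and Niehaus (2022). There the design is known and the cause is interference, which is absent here. To our knowledge, optimal rates with unknown assignment clusters have not been derived before.

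Several of our ingredients are borrowed. We use matching weights (Abadie and Imbens, 2006) as estimates of inverse probabilities, as in Lin, Ding, and Han (2023). The form of our correction recalls the augmented estimators of Robins, Rotnitzky, and Zhao (1994). The lower bounds compare two mixtures, a method of Le Cam that Robins, Tchetgen Tchetgen, Li, and van der Vaart (2009) apply to treatment effects with independent data.

## 2. A Framework for Unknown Clusters

### 2.1. The Population

There are $n$ units, with fixed potential outcomes $y_i(0),y_i(1)\in[0,1]$. The estimand is
$$\tau=\frac1n\sum_{i=1}^n\big(y_i(1)-y_i(0)\big).$$
For every unit we observe the treatment $W_i\in\{0,1\}$ and the outcome $Y_i=y_i(W_i)$. All uncertainty thus comes from assignment.

### 2.2. The Assignment Process

A fixed partition $P$ divides the units into clusters. Each cluster $C$ independently draws a probability $A_C$ from a distribution $G$ with mean $\mu$ and variance $\sigma^2$. Given these draws, the units of $C$ are treated independently with probability $A_C$.

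We assume that $G$ is supported on $[\eta,1-\eta]$ for a known $\eta\in(0,1/4]$. AAIW impose this overlap condition in their analysis of fixed effects. The researcher observes neither $P$ nor the $A_C$, and does not know $G$.

### 2.3. What the Researcher Knows

The researcher knows that $P$ belongs to a class $\mathcal P$. Two classes are of main interest. In both, the units occupy the points of $\{1,\dots,L\}^d$, so $n=L^d$. The perimeter $|\partial C|$ is the number of edges of $\mathbb Z^d$ with exactly one endpoint in $C$.

* **The line ($d=1$).** $\mathcal P_1$ contains all partitions into intervals.
* **The map ($d=2$).** $\mathcal P_2$ contains all partitions into connected sets with $|\partial C|\le K|C|^{1/2}$, for a given $K\ge8$.

Neither class restricts the number or the sizes of the clusters. Regions on the map may have irregular borders and small enclaves.

The line covers units ordered by date or by position along a route. It also covers any known administrative hierarchy in which the level of assignment is unknown and varies from place to place. Sorting by administrative code makes every group, at every level, an interval.

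### 2.4. Criteria and Two Benchmarks

Let $R(\mathcal P)$ be the smallest worst-case root mean squared error of any estimator of $\tau$. The worst case is over $P\in\mathcal P$, $G$, and the potential outcomes. Fix $\alpha\in(0,1/10]$, and call an interval *valid* if its coverage is at least $1-\alpha$ in all these cases. Let $\Lambda(\mathcal P)$ be the smallest worst-case expected length of a valid interval. Chebyshev's inequality gives
$$\Lambda(\mathcal P)\le 2R(\mathcal P)/\sqrt\alpha. \tag{1}$$

We write $a\lesssim b$ if $a$ is at most a constant times $b$, and $a\asymp b$ if the reverse also holds. Constants depend only on $\eta$, $\alpha$, $K$, and the numbers $\Delta$ and $\kappa$ of Theorem 1. All results hold for $n$ larger than such a constant. Proofs are in the Appendix.

**Proposition 1.** *(i) For every partition $P$, $R(\{P\})\asymp\Lambda(\{P\})\asymp n^{-1/2}$. (ii) If $y_i(1)-y_i(0)$ is the same for all units, there is an estimator with root mean squared error $\lesssim n^{-1/2}$ uniformly over $\mathcal P_d$, for $d=1,2$.*

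Part (ii) uses differences between neighbors, as in Yatchew (1997) and Druckenmiller and Hsiang (2018). On the line and the map, any slower rate must therefore come from the combination of unknown clusters and heterogeneous effects.

## 3. The Least Squares and Matching Estimators

In this section, the units are the vertices of any known connected graph. Let $b(P)$ be the number of edges that join different clusters. Let $\mathcal P(s,\varepsilon)$ contain the partitions with $b(P)\le\varepsilon n$ whose clusters have at most $s$ units, where $1\le s\le n$.

### 3.1. The Two Estimators

The least squares estimator is the difference between the treated and control means, with the mean of an empty group set to zero. Over $\mathcal P(s,\varepsilon)$, its error is $\lesssim\sqrt{s/n}$.

For matching, number the units in depth-first order along a spanning tree, and read indices modulo $n$. On the line we use the natural order. On the map we go row by row, reversing direction in each row. For a treated unit $i$, let $\gamma_i$ be the number of steps to the next treated unit. The average of $y_i(1)$ is estimated by
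$$\frac1n\sum_iW_i\gamma_iY_i,$$
which imputes to each control the outcome of the last treated unit before it. Subtracting the same expression computed with $1-W_i$ in place of $W_i$ gives $\hat\tau^{\rm match}$.

Deep inside a cluster $C$, the waiting time $\gamma_i$ has mean close to $1/A_C$. Bias therefore comes from the boundaries, and the error is $\lesssim n^{-1/2}+\varepsilon$.

### 3.2. No Estimator Does Better

**Theorem 1.** *Suppose that the graph has degrees at most $\Delta$, and that $\mathcal P(s,\varepsilon/2)$ contains a partition whose clusters all have at least $s/\kappa$ units. Then*
$$R\big(\mathcal P(s,\varepsilon)\big)\asymp\Lambda\big(\mathcal P(s,\varepsilon)\big)\asymp n^{-1/2}+\min\big\{\sqrt{s/n},\ \varepsilon\big\}.$$

The hypothesis asks only that the class contain a balanced partition with room to spare. The lower bound holds even if the researcher is given that partition and the distribution $G$. The same proof gives the following.

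**Corollary 1.** *Divide the units into $m\le\sqrt n$ recorded clusters of equal size. Let $\mathcal P$ contain the partitions obtained by detaching at most $\varepsilon n$ units, each of which becomes its own cluster. Then $R(\mathcal P)\asymp\Lambda(\mathcal P)\asymp n^{-1/2}+\min\{m^{-1/2},\varepsilon\}$.*

### 3.3. Discussion

With $s=n$ and $\varepsilon=1$, Theorem 1 says that uniformly consistent estimation is impossible without some knowledge of the clusters.

For compact clusters of size $s$ in $d$ dimensions, $\varepsilon$ is of order $s^{-1/d}$. Small clusters are then harmless because their probabilities average out. Large clusters are harmless because few units lie near a boundary. The hardest size is $s\asymp n^{d/(d+2)}$, where the error is of order $n^{-1/(d+2)}$.

This does not yet give a procedure for $\mathcal P_d$. Least squares fails when there are two large clusters, and matching fails when there are many clusters of size two. Both patterns can occur in one population. Choosing between the estimators locally is hazardous too, because the apparent size of a cluster depends on its assignment probability.

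## 4. A New Estimator and a New Confidence Interval

### 4.1. The Estimator

Choose an integer $r\le L$. Divide the line or the map into boxes, which we call windows, whose sides have between $r$ and $2r$ units. Let $\bar W_i$ be the fraction treated in the window of unit $i$. We estimate the average of $y_i(1)$ by
$$\hat y_r(1)=\frac1n\sum_iW_iY_i\Big(\gamma_i+\frac{1-\bar W_i\gamma_i}{\hat\mu}\Big), \tag{2}$$
where $\hat\mu$ is defined below. Repeating the whole construction with $1-W_i$ in place of $W_i$ gives $\hat y_r(0)$. The estimator is $\hat\tau_r=\hat y_r(1)-\hat y_r(0)$.

Inside a large cluster, $\bar W_i\gamma_i$ averages to about one, so (2) acts like matching. Among small clusters, $\bar W_i\approx\mu$, so the terms in $\gamma_i$ cancel and (2) acts like least squares. The transition is linear in $\bar W_i$, and this is what controls the selection bias.

The overall fraction treated cannot serve as $\hat\mu$, because one large cluster may dominate it. We instead weight the windows by evidence that they contain boundaries. Let $x_i$ be the location of unit $i$, $W(x)$ the treatment at location $x$, and $v_1,\dots,v_d$ the coordinate vectors. Set $\ell=2$ on the line and $\ell=\lceil128K^2\rceil$ on the map. Define
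$$\omega_i=W_i\sum_{a=1}^d\Big(W(x_i+v_a)-\frac1\ell\sum_{j=1}^\ell W(x_i+jv_a)\Big),\qquad \Omega=\sum_i\omega_i,$$
with $\omega_i=0$ if one of these locations is outside the population. Then $\hat\mu$ is $\sum_i\omega_i\bar W_i/\Omega$, truncated to $[\eta,1-\eta]$. If $\Omega=0$, we set $\hat\mu=1/2$.

The estimate $\hat\mu$ need not be consistent. It is accurate when matching can be badly biased, which is the only case in which its accuracy matters.

**Theorem 2.** *For $d=1,2$,*
$$R(\mathcal P_d)\asymp\Lambda(\mathcal P_d)\asymp n^{-1/(d+2)}.$$
*The estimator $\hat\tau_r$ with $r=\lceil n^{1/(d+2)}\rceil$ attains this rate.*

### 4.2. The Confidence Interval

The rate in Theorem 2 is a worst case, and the treatment data can show that the case at hand is easier. With $r$ as in Theorem 2 and a constant $c$, let
$$I_1=\hat\tau_r\pm c\,n^{-1/(d+2)},\qquad I_2=\hat\tau^{\rm match}\pm c\,\frac{\sqrt n+|\Omega|}{n}.$$
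On the line, put $t=\lfloor\sqrt n\rfloor$, and also let
$$I_3=\hat\tau_t\pm c\,\frac{(n+\hat V)^{1/2}}{n},\qquad \hat V=\frac1t\sum_{i=1}^n\Big(\sum_{j=1}^t(W_{i+j}-W_{i+t+j})\Big)^2 .$$
Up to scale, $\hat V$ is the variance of Allan (1966), applied to the treatments. Let $\hat I$ be the intersection of these intervals. Write $b^*=\sum_{C:|C|\ge2}|\partial C|$, which on the line is at most twice the number of clusters.

**Theorem 3.** *There is a constant $c$, depending only on $\eta$, $\alpha$ and $K$, for which $\hat I$ is valid over $\mathcal P_d$ and has the following properties.*

*(i) For all $P\in\mathcal P_d$, $G$, and potential outcomes,*
$$E|\hat I|\lesssim n^{-1/2}+\min\{n^{-1/(d+2)},\ \sigma^2b^*/n\}.$$
*On the line, also $E|\hat I|\lesssim n^{-1/2}+\sigma\sqrt{s/n}$, where $s$ is the largest cluster size.*

*(ii) Let $3\le s\le n$ and $0<\sigma\le1/4$. Consider the partitions of the line into at most $6n/s$ intervals of length at most $s$, with $G$ uniform on $\{1/2-\sigma,\,1/2+\sigma\}$. Every interval with coverage at least $1-\alpha$ over this class has worst-case expected length at least of order*
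$$n^{-1/2}+\min\{\sigma\sqrt{s/n},\ \sigma^2/s\}. \tag{3}$$
*The interval $\hat I$ attains (3) for all $s$ and $\sigma$ simultaneously.*

Under random assignment, $\sigma=0$, and $\hat I$ has length of order $n^{-1/2}$. On the line with $\sigma$ fixed, (3) exceeds $n^{-1/2}$ in order exactly when $s\to\infty$ and $s/\sqrt n\to0$. The cost in that range comes from not knowing the boundaries. Not knowing $s$ or $\sigma$ adds nothing further to its order.

## 5. Implications for Practice

First, records of who assigned treatment to whom are valuable. In the worst case, matching the precision of $n$ observations with known clusters takes on the order of $n^{3/2}$ observations on a line and $n^2$ on a map. Estimating the clusters is no substitute, because the lower bounds apply to every procedure that does so.

Second, recorded clusters are often proxies. Current state of residence, for example, is a proxy for the state in which a person decided whether to attend college. In Corollary 1, once a fraction of order $m^{-1/2}$ of the units may have been assigned separately, no valid interval has worst-case length of smaller order than $m^{-1/2}$. That is the worst-case order of the conventional cluster standard error. Claims of much greater precision must rely on accurate cluster records, weak clustering, or restrictions on the outcomes.

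Third, constant effects are not a harmless simplification here. By Proposition 1, assuming them removes the entire cost of unknown clusters on the line and the map.

## 6. Conclusion

We have characterized, up to constants, the cost of not knowing contiguous assignment clusters in the design-based framework. Optimal errors and interval lengths are of order $n^{-1/3}$ on a line and $n^{-1/4}$ on a map, and a closed-form estimator attains both rates.

Our results concern rates. The constants in the proofs are large, and we have not calibrated the intervals for applied use. We assume overlap, so fully clustered assignment is not covered. On the map, we do not know whether a valid interval can also adapt to small clusters, as $I_3$ does on the line. The optimal rate for clusters of arbitrary sizes in three or more dimensions also remains open.

## Appendix

### A.1. Setting and notation

By (1), it suffices to bound $R$ from above and $\Lambda$ from below. We prove upper bounds for the treated arm, writing $y_i=y_i(1)$ and $\bar y$ for its average. The control arm follows on replacing $W_i$ by $1-W_i$.

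Let $\|X\|=(EX^2)^{1/2}$. Let $A_i$ be the probability drawn by the cluster of unit $i$, and let $A$ collect all the $A_C$. Conditioning on $A$ shows that, for constants $|u_i|\le1$,
$$\operatorname{var}\Big(\sum_iu_iW_i\Big)\le n+\sigma^2\sum_C\Big(\sum_{i\in C}u_i\Big)^2. \tag{A.1}$$

We use the Efron–Stein inequality (Boucheron, Lugosi, and Massart, 2013, Theorem 3.1). It states that a square-integrable function $F$ of independent variables satisfies $\operatorname{var}F\le\frac12\sum_j\|F-F^{(j)}\|^2$, where $F^{(j)}$ has the $j$th variable replaced by an independent copy.

Let $N_C$ be the number of $i$ such that exactly one of $i$ and $i+1$ is in $C$. A depth-first tour crosses each tree edge twice, so $\sum_CN_C\le4b(P)$. On the line and the map, $N_C\le|\partial C|$. The pair $(n,1)$ is no exception, since units $1$ and $n$ each have an edge leaving the population.

With $B$ ranging over the windows, define
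$$e_C=\sum_B\frac{|C\cap B|\,|B\setminus C|}{|B|},\qquad U_r=\sqrt n+\frac nr+\sigma\Big(\sum_Ce_C^2\Big)^{1/2}.$$
Join each ordered pair of units in a window by the path that moves first horizontally and then vertically. Each edge is used by at most $2r|B|$ pairs, and each path from $C\cap B$ to $B\setminus C$ uses a boundary edge of $C$. Hence $e_C\le\min\{|C|,2r|\partial C|\}$.

For $P\in\mathcal P_d$ we have $|\partial C|\lesssim|C|^{1-1/d}$. Using $d\le2$ and $\min(1,x)\le x^{1/d}$, we obtain
$$\sum_Ce_C^2\lesssim nr^d,\qquad\sum_C|\partial C|^2\lesssim n,\qquad\sum_C|\partial C|\min\{1,|C|/r^d\}\lesssim n/r. \tag{A.2}$$

### A.2. Sums of local statistics

**Lemma A.1.** *For each $i$, let $z_i$ be a function of $(W_j)_{j\in S_i}$. Suppose that $i\in S_i$, that $|S_i|\le\nu$, and that no unit belongs to more than $\nu$ of the sets $S_i$. Suppose also that $E[z_i^2\mid A]\le\lambda^2$ for all $A$, and that $E[z_i\mid A]=0$ whenever $S_i$ lies within one cluster. Say that $i$ straddles $C$ if $S_i$ meets both $C$ and its complement, and let $\beta_C$ count such $i$. Then:*

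*(a) $|E\sum_iz_i|\le\lambda\sum_C\beta_C$ and $\operatorname{var}(\sum_iz_i)\lesssim\lambda^2(\nu^2n+\sum_C\beta_C^2)$.*

*(b) If $P\in\mathcal P_d$ and $\beta_C\le\nu|\partial C|$ for all $C$, then $\operatorname{var}(\sum_iz_i)\lesssim\lambda^2\nu^2n$ and $\|\sum_i(\bar W_i-\mu)z_i\|\lesssim\lambda\nu U_r$.*

*Proof.* Put $\bar z_i=E[z_i\mid A]$, so $|\bar z_i|\le\lambda$. It vanishes unless $i$ straddles some cluster, which gives the bound on the mean. It depends on $A_C$ only if $i$ straddles $C$.

Given $A$, resampling one $W_j$ changes $\sum_iz_i$ by at most $2\nu\lambda$ in $L^2$. Resampling $A_C$ changes $\sum_i\bar z_i$ by at most $2\lambda\beta_C$. Two applications of Efron–Stein prove (a). The variance bound in (b) then follows from (A.2).

Let $\Phi=\sum_i(\bar W_i-\mu)z_i$. Given $A$, resampling $W_j$ changes the average in its window $B$ by at most $1/|B|$, and changes at most $\nu$ of the $z_i$. The change in $\Phi$ is therefore at most $\lambda+2\nu\lambda$ in $L^2$. Hence $\operatorname{var}(\Phi\mid A)\lesssim\lambda^2\nu^2n$.

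Let $B(i)$ be the window of $i$, and $\bar A_i$ the average of the $A_j$ over it. Then
$$E[\Phi\mid A]=\Psi+\sum_i\operatorname{cov}(\bar W_i,z_i\mid A),\qquad\Psi=\sum_i(\bar A_i-\mu)\bar z_i.$$
Each covariance is at most $\nu\lambda/r^d$ in absolute value, because only units in $S_i$ contribute. Their sum is at most $\nu\lambda n/r$ in absolute value.

Now replace $A_C$ by an independent copy $A_C'$. The changes in the $\bar z_i$ move $\Psi$ by at most $2\lambda\beta_C$. The average over window $B$ moves by $|A_C-A_C'|\,|C\cap B|/|B|$. A unit $i\in B$ with $\bar z_i\ne0$ either lies in $B\setminus C$ or straddles $C$. The total change in $\Psi$ is therefore at most
$$3\lambda\beta_C+\lambda|A_C-A_C'|\,e_C.$$
Efron–Stein and (A.2) give $\operatorname{var}\Psi\lesssim\lambda^2(\nu^2n+\sigma^2\sum_Ce_C^2)$.

Finally,
$$E\Psi=\sum_i\sum_C\frac{|C\cap B(i)|}{|B(i)|}\operatorname{cov}(A_C,\bar z_i).$$
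The covariance is zero unless $i$ straddles $C$, and is otherwise at most $\lambda$ in absolute value. Thus $|E\Psi|\le\lambda\sum_C\beta_C\min\{1,|C|/r^d\}\lesssim\lambda\nu n/r$, by (A.2). ∎

### A.3. Least squares and matching

Let $N_1=\sum_iW_i$. When $N_1>0$, the error of the treated mean is $\sum_iW_i(y_i-\bar y)/N_1$. The numerator has mean zero and, by (A.1), variance at most $2ns$. Chebyshev's inequality gives $\Pr(N_1<\eta n/2)\lesssim s/n$, and the error never exceeds one. Least squares therefore has root mean squared error $\lesssim\sqrt{s/n}$.

For matching, let $\xi_i=W_i\gamma_i-1$, so that the error is $n^{-1}\sum_iy_i\xi_i$. Put $Z_{i,k}=\prod_{j=0}^{k-1}(1-W_{i+j})$, with $Z_{i,0}=1$. Then
$$W_i\gamma_i=\sum_{k=0}^{n-1}W_iZ_{i+1,k}=\sum_{k=0}^{n-1}(Z_{i+1,k}-Z_{i,k+1}).$$
Regrouping terms gives
$$\xi_i=\sum_{k=1}^{n-1}\xi_{i,k}-1\{N_1=0\},\qquad\xi_{i,k}=(W_i-W_{i+k})Z_{i+1,k-1}.$$
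The indicator contributes at most $n(1-\eta)^{n/2}\lesssim1$ to each norm below.

For each $k$, Lemma A.1 applies to $z_i=y_i\xi_{i,k}$ with
$$S_i=\{i,\dots,i+k\},\qquad\nu=k+1,\qquad\lambda=(1-\eta)^{(k-1)/2},\qquad\beta_C\le kN_C.$$
Since $\lambda$ decays geometrically, the resulting bounds can be summed over $k$ by Minkowski's inequality. Part (a) gives $\|\sum_iy_i\xi_i\|\lesssim\sqrt n+b(P)$. This completes the upper bound in Theorem 1.

For the upper bound in Corollary 1, use a path that lists the recorded clusters one after another. Then $s=n/m$ and $b(P)\le m+2\varepsilon n$, and $m/n\le n^{-1/2}$.

For $P\in\mathcal P_d$, part (b) gives
$$\operatorname{var}\Big(\sum_iy_i\xi_i\Big)\lesssim n,\qquad\Big\|\sum_i(\bar W_i-\mu)y_i\xi_i\Big\|\lesssim U_r. \tag{A.3}$$

We also need a finer bound on the bias. Write $Q=\prod_{j=1}^{k-1}(1-A_{i+j})$. If $i$ and $i+k$ share a cluster, then $E\xi_{i,k}=0$. Otherwise $i$ straddles both of their clusters, and
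$$E\xi_{i,k}=\operatorname{cov}(A_i,Q)-\operatorname{cov}(A_{i+k},Q).$$
Each covariance vanishes if the corresponding cluster is a singleton. It is always at most $\sigma^2k(1-\eta)^{k-2}$ in absolute value, because $Q$ is Lipschitz in each $A_C$ with constant $k(1-\eta)^{k-2}$. Therefore $\sum_i|E\xi_{i,k}|\le\sigma^2k^2(1-\eta)^{k-2}b^*$. Summing over $k$,
$$\Big|E\sum_iy_i\xi_i\Big|\lesssim\sigma^2b^*+1. \tag{A.4}$$

### A.4. The boundary statistic

Apply Lemma A.1(b) to $z_i=\omega_i$. Take $S_i$ to be the set of locations in the definition of $\omega_i$, or $\{i\}$ if $\omega_i$ was set to zero. This set is connected, so if $i$ straddles $C$, it contains a boundary edge of $C$. Hence $\beta_C\le\nu|\partial C|$ with $\nu=d\ell+1$, and
$$\operatorname{var}\Omega\lesssim n,\qquad\Big\|\sum_i(\bar W_i-\mu)\omega_i\Big\|\lesssim U_r. \tag{A.5}$$

**Lemma A.2.** *For $P\in\mathcal P_d$,* $\ \sigma^2b^*/16-O(\sqrt n)\le E\Omega\le\ell\sigma^2b^*+O(\sqrt n)$.

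*Proof.* For distinct units, $E[W_iW_j]$ is $\mu^2+\sigma^2$ if they share a cluster and $\mu^2$ otherwise. Let $D_C(v)$ count the $x\in C$ with $x+v\notin C$, and note that $\sum_aD_C(v_a)=|\partial C|/2$. Only $O(n^{1-1/d})$ of the $\omega_i$ were set to zero, so
$$E\Omega=\sigma^2\sum_C\Big(F_C-\frac{|\partial C|}2\Big)+O(\sqrt n),\qquad F_C=\frac1\ell\sum_{a=1}^d\sum_{j=1}^\ell D_C(jv_a).$$
Singletons contribute zero. The upper bound follows from $D_C(jv)\le jD_C(v)$. It remains to show that $F_C-|\partial C|/2\ge|\partial C|/16$ when $|C|\ge2$.

On the line, $F_C=3/2$ and $|\partial C|=2$, which suffices.

On the map, consider the $u$th element of $C$ from the right in its row. Its contribution to the horizontal part of $F_C$ is at least $\max\{0,1-(u-1)/\ell\}$. The same holds for columns. There are two cases.

Suppose $2\le|C|\le\ell/8$. Then $F_C\ge7|C|/4$. Since $C$ is connected, it has at least $|C|/2$ internal edges, so $|\partial C|/2\le3|C|/2$. The difference is at least $|C|/4\ge|\partial C|/16$.

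Suppose $|C|>\ell/8$. A row or column with $x$ elements of $C$ contributes at least $\min(x,\ell)/2$ to $F_C$. Let $f_1$ rows and $f_2$ columns have more than $\ell$ elements. At most $f_1f_2$ elements lie in both such a row and such a column. Therefore
$$2F_C\ge\ell(f_1+f_2)+\max\{0,|C|-f_1f_2\}\ge\min\big\{|C|/2,\ \ell\sqrt{2|C|}\big\},$$
where the last step distinguishes whether $f_1f_2\le|C|/2$. It follows that $F_C\ge\sqrt{\ell|C|/128}\ge K\sqrt{|C|}\ge|\partial C|$. ∎

### A.5. The upper bound in Theorem 2

Substituting $W_i\gamma_i=1+\xi_i$ into (2) gives the identity
$$n\hat\mu\big(\hat y_r(1)-\bar y\big)=\sum_iy_i(W_i-\bar W_i)-\sum_i(\bar W_i-\mu)y_i\xi_i+(\hat\mu-\mu)\sum_iy_i\xi_i. \tag{A.6}$$
We show that each term on the right has norm $\lesssim U_r$.

The first term equals $\sum_iW_i(y_i-\bar y_{B(i)})$, where $\bar y_B$ is the average of the $y_i$ over $B$. It has mean zero. Also,
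$$\Big|\sum_{i\in C\cap B}(y_i-\bar y_B)\Big|\le\frac{|C\cap B|\,|B\setminus C|}{|B|}.$$
By (A.1), its variance is at most $n+\sigma^2\sum_Ce_C^2$.

The second term is bounded in (A.3).

For the third, (A.4) and Lemma A.2 give
$$\Big|\sum_iy_i\xi_i\Big|\lesssim|\Omega|+T,\qquad T=\sqrt n+|\Omega-E\Omega|+\Big|\sum_iy_i(\xi_i-E\xi_i)\Big|. \tag{A.7}$$
By (A.3) and (A.5), $\|T\|\lesssim\sqrt n$. Truncation cannot move $\hat\mu$ away from $\mu$, so
$$|\hat\mu-\mu|\,|\Omega|\le\Big|\sum_i(\bar W_i-\mu)\omega_i\Big|.$$
The right side has norm $\lesssim U_r$ by (A.5). Since $|\hat\mu-\mu|\le1$, the third term has norm $\lesssim U_r$.

Because $\hat\mu\ge\eta$, we conclude from (A.6) and (A.2) that
$$\|\hat\tau_r-\tau\|\lesssim U_r/n\lesssim1/r+\sqrt{r^d/n}. \tag{A.8}$$
Taking $r=\lceil n^{1/(d+2)}\rceil$ gives the upper bound. ∎

### A.6. Validity and length of the interval

We show that, for $c$ large, each interval misses $\tau$ with probability at most $\alpha/3$. The expected length of $\hat I$ is at most the smallest of their expected lengths.

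For $I_1$, use (A.8) and Chebyshev's inequality.

For $I_2$, use (A.7) and Chebyshev's inequality. The same $\Omega$ serves for both arms, because the bound (A.4) is the same for both. By Lemma A.2 and (A.5), $E|\Omega|\lesssim\sqrt n+\sigma^2b^*$, which gives the stated length.

For $I_3$, (A.8) gives $n^2\|\hat\tau_t-\tau\|^2\lesssim n+\sigma^2\sum_Ce_C^2$. It is therefore enough to prove that
$$\sigma^2\sum_Ce_C^2\lesssim n+\hat V\quad\text{with probability at least }1-\alpha/6. \tag{A.9}$$

Let $V_A$ be the statistic $\hat V$ computed from the $A_i$, and $V_0$ the one computed from the $W_i-A_i$. Then $|\hat V^{1/2}-V_A^{1/2}|\le V_0^{1/2}$ and $EV_0\le n$. Viewing the units as a circle, we can write
$$V_A=\frac1t\sum_iH_i^2,\qquad H_i=\sum_Cf_{i,C}(A_C-\mu),$$
where $f_{i,C}=|C\cap(i,i+t]|-|C\cap(i+t,i+2t]|$. Thus $EV_A=\sigma^2t^{-1}\sum_C\sum_if_{i,C}^2$.

The coefficient $f_{i,C}$ is zero unless $(i,i+2t]$ contains one of the two cuts between $C$ and its complement. This happens for at most $4t$ values of $i$. As $|f_{i,C}|\le|C|$, we get $EV_A\le4\sigma^2ns$. This gives the stated length of $I_3$.

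For a lower bound on $EV_A$, let $D$ be the shorter of the arc $C$ and its complement. At most two windows contribute to $e_C$, each by at most $t/2$, so $e_C\le\min\{|D|,t\}$. If $D$ is nonempty, let $u$ be its last unit. For $u\le i+t\le u+t/2$, the arc $(i+t,i+2t]$ misses $D$, while $(i,i+t]$ contains at least $\min\{|D|,t/2\}$ of its units. Hence $|f_{i,C}|\ge e_C/2$ for at least $t/2$ values of $i$, and
$$EV_A\ge\sigma^2\sum_Ce_C^2/8.$$

Two variables $H_i$ and $H_{i'}$ are independent unless some cluster has a nonzero coefficient in both. Of the cuts bounding the clusters that meet $(i,i+2t]$, at most two are not within or adjacent to that arc. So each $H_i$ is independent of all but $O(t)$ of the others. Since $|H_i|\le t$,
$$\operatorname{var}V_A\lesssim t^{-2}\cdot t\sum_iEH_i^4\le t^2EV_A\le n\,EV_A.$$
By Chebyshev's inequality, $EV_A\lesssim n+V_A$ with probability at least $1-\alpha/12$. By Markov's inequality, $V_A\le2\hat V+2V_0\lesssim n+\hat V$ with the same probability. This proves (A.9), and with it validity and Theorem 3(i).

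In the class of Theorem 3(ii), $b^*\le12n/s$, so $\hat I$ attains (3). ∎

### A.7. Lower bounds

**The bound $n^{-1/2}$.** Fix any $P$ and any $G$ supported on $[1/4,3/4]$. Let $y_i(0)=0$, and draw the $y_i(1)$ as independent fair coins. Given the data, $n\tau$ is a known number plus a binomial variable with $n-N_1$ trials. With probability tending to one, $n-N_1\ge n/8$, and then each value has probability at most $\sqrt{8/n}$.

The probability that an interval both covers $\tau$ and has length at most $1/(8\sqrt n)$ is therefore at most $8^{-1/2}+o(1)$. Hence $\Lambda\gtrsim n^{-1/2}$ for every nonempty class.

**A comparison of two priors.** Take $M$ disjoint blocks, each containing $k$ units that we call active, with $Mk\gtrsim n$. Fix $G$ on $[1/4,3/4]$. Draw $\theta_1,\dots,\theta_M$ independently from the density
$$\phi(\theta)=4\cos^2\big(2\pi(\theta-\tfrac12)\big),\qquad\theta\in[1/4,3/4].$$
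We construct two priors $\Pi_0$ and $\Pi_1$ on the partition and the potential outcomes, with these properties:

* The blocks are independent. Each is a union of clusters, and the partition outside the blocks is fixed.
* The partition has the same distribution under both priors and is independent of $\theta$.
* All $y_i(0)$ are zero, as are the $y_i(1)$ of inactive units.
* Given $\theta$ alone, the $y_i(1)$ of the active units in block $j$ are independent Bernoulli$(\theta_j)$.
* Under $\Pi_0$, the potential outcomes are independent of the partition.

The priors thus differ only in the dependence between the partition and the outcomes. Let $X_j$ consist of the treatments in block $j$ and some specified $A_C$ from that block. Its distribution is the same under both priors, and it is independent of $\theta_j$.

Write $\mathcal H^2(p,q)=\int(\sqrt p-\sqrt q)^2$. The Hellinger distance $\mathcal H$ bounds total variation, and $\mathcal H^2$ is subadditive over products (Tsybakov, 2009, Section 2.4).

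**Lemma A.3.** *Suppose that $\Pr(P\notin\mathcal P)\le1/200$. Suppose there are functions $h_j=h(X_j)$, with $|h_j|\le h_0\le1/8$, such that:*

*(a) Under $\Pi_1$, given $(\theta_j,X_j)$, the outcomes of the treated active units in block $j$ are within squared Hellinger distance $O(h_0^2)$ of independent Bernoulli$(\theta_j+h_j)$ variables.*

*(b) $\Pr(|\sum_jh_j|\ge Mg)\ge1/4$.*

*If $h_0\sqrt M$ is below a sufficiently small constant, then $\Lambda(\mathcal P)\gtrsim n^{-1/2}+g$, even when $G$ is known.*

*Proof.* Let $Y^{(j)}$ denote the observed outcomes in block $j$. We compare the law of $(\theta_j+h_j,X_j,Y^{(j)})$ under $\Pi_1$ with that of $(\theta_j,X_j,Y^{(j)})$ under $\Pi_0$.

In the first law, replace the treated active outcomes by exact Bernoulli$(\theta_j+h_j)$ variables. By (a), this costs $O(h_0^2)$ in squared Hellinger distance. The two laws then differ only in the conditional density of the first coordinate, which is $\phi(\cdot-h_j)$ in one and $\phi$ in the other. The squared distance between these densities is at most $h_0^2\int((\sqrt\phi)')^2=4\pi^2h_0^2$.

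Over all blocks, the total variation distance is thus $O(h_0\sqrt M)$, which we take to be at most $1/200$.

Put $\theta^*=(k/n)\sum_j\theta_j$, $h^*=(k/n)\sum_jh_j$, and $\zeta=8/\sqrt n$. Under both priors, Chebyshev's inequality gives $|\tau-\theta^*|\le\zeta$ with probability at least $1-1/200$. For a valid interval $I$, under both priors,
$$\Pr\big(P\in\mathcal P,\ \operatorname{dist}(\theta^*,I)\le\zeta\big)\ge1-\alpha-2/200.$$
Transferring the statement for $\Pi_1$ through the comparison above gives
$$\Pi_0\big(\operatorname{dist}(\theta^*-h^*,I)\le\zeta\big)\ge1-\alpha-3/200.$$
Under $\Pi_0$, these two events and the event in (b) occur together with probability at least $1/4-2\alpha-5/200\ge1/40$. On that intersection, $P\in\mathcal P$ and $|I|\ge(Mk/n)g-2\zeta$. Hence $\Lambda(\mathcal P)\ge\big((Mk/n)g-2\zeta\big)/40$. Combining this with the bound $n^{-1/2}$ proves the lemma. ∎

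**Detached units.** Let $G$ be uniform on $\{1/4,3/4\}$. Independently detach each active unit from its block with probability $\rho\le1/2$, making it a singleton. The rest of block $j$ is one cluster. Include that cluster's probability $a_j$ in $X_j$.

Under $\Pi_1$, an active unit has a Bernoulli outcome $y_i(1)$ with mean $\theta_j+(1-\rho)/8$ if it is detached, and $\theta_j-\rho/8$ otherwise. These means average to $\theta_j$, as required.

Given $(\theta_j,a_j)$, the active units are independent, and each is treated with probability $(1-\rho)a_j+\rho/2$. The treated ones have Bernoulli$(\theta_j+h_j)$ outcomes, where
$$h_j=\frac{\rho(1-\rho)(1/2-a_j)}{8\{(1-\rho)a_j+\rho/2\}}.$$
So (a) holds with distance zero. The two equally likely values of $h_j$ are
$$\frac{\rho(1-\rho)}{8(1+\rho)}\qquad\text{and}\qquad-\frac{\rho(1-\rho)}{8(3-\rho)}.$$
Thus $|h_j|\le h_0=\rho/8$ and $Eh_j\ge\rho/128$. The sum $\sum_jh_j$ is symmetric about its mean, so (b) holds with $g=\rho/128$.

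*Theorem 1.* Take as blocks the clusters of the balanced partition, with $k=\lceil s/\kappa\rceil$ active units in each. Then $n/s\le M\le\kappa n/s$. Let $\rho=c_0\min\{\varepsilon,\sqrt{s/n}\}$. Each detached unit cuts at most $\Delta$ further edges. For small $c_0$, Markov's inequality gives $P\in\mathcal P(s,\varepsilon)$ with probability at least $1-1/200$, and $h_0\sqrt M$ is small. Lemma A.3 gives the lower bound.

*Corollary 1.* Use the recorded clusters as blocks, with all units active and $\rho=c_0\min\{\varepsilon,m^{-1/2}\}$. The argument is the same.

*Theorem 2 on the map.* Let $w=\lceil n^{1/4}\rceil$. Take as blocks $\lfloor L/w\rfloor^2\le w^2$ disjoint squares of side $w$, and make all remaining units singletons. Within a square, call a unit active if both its coordinates are even and less than $w$. Let $\rho=c_0/w$.

A square remains connected after any active units are detached. If at most $w/2$ are detached, its perimeter is at most $6w$ and its area is at least $3w^2/4$. It then satisfies $|\partial C|\le8\sqrt{|C|}$. By Chernoff's bound, this holds in all squares with probability tending to one. Also $h_0\sqrt M\le c_0$. Lemma A.3 gives $\Lambda(\mathcal P_2)\gtrsim n^{-1/4}$.

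**Hidden boundaries on the line.** Detaching an interior unit would split an interval, so the line needs a different construction. Let $G$ be uniform on $\{1/2-\sigma,1/2+\sigma\}$, and let $k=\lfloor s/3\rfloor$. Form $M=\lfloor n/(3k)\rfloor$ consecutive blocks of $3k$ units, with the middle $k$ units active. Any leftover units form one cluster.

In each block, choose an active unit $J$ uniformly at random. The units to its left form one cluster, and those to its right form another. Unit $J$ joins the left cluster with probability $1/4$, joins the right cluster with probability $1/4$, and is a singleton with probability $1/2$. Every such partition belongs to the class of Theorem 3(ii). Include the probabilities of the left and right clusters in $X_j$.

Let $0<\delta\le1/8$. Under $\Pi_1$, $y_J(1)$ is Bernoulli with mean $\theta_j+\delta$ if $J$ joins a cluster, and $\theta_j-\delta$ if it is a singleton. The other active units have mean $\theta_j$.

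Set $\chi_j=1$ if both cluster probabilities are high, $\chi_j=-1$ if both are low, and $\chi_j=0$ otherwise. Given $\theta_j$, $J$ and the two probabilities,
$$\Pr(W_J=1)=a^*:=\frac{1+\sigma\chi_j}2,\qquad E[Y_J\mid W_J=1]=\theta_j+\frac{\delta\sigma\chi_j}{2a^*}.$$

If $\chi_j=0$, the treated active outcomes are exactly independent Bernoulli$(\theta_j)$, and we set $h_j=0$.

If $\chi_j\ne0$, every unit of the block other than $J$ is treated with probability $a=1/2+\sigma\chi_j$. Given $X_j$, the probability that $J=i$ is then proportional to $a^*/a$ for a treated active unit, and to $(1-a^*)/(1-a)$ for an untreated one. Both ratios lie in $[5/6,3/2]$. Let $\Sigma_j\in[5k/6,3k/2]$ be their sum over the active units. Exchanging treatment and control shows that $\Sigma_j$ is independent of the sign of $\chi_j$, given $\chi_j\neq0$.

Write $u_i=(Y_i-\theta_j)/\{\theta_j(1-\theta_j)\}$. Relative to independent Bernoulli$(\theta_j)$ variables, the treated active outcomes have conditional density
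$$p=1+h_j\sum_iu_i,\qquad h_j=\frac{\delta\sigma\chi_j}{2a\Sigma_j}=\frac{\delta\sigma(\chi_j-2\sigma)}{(1-4\sigma^2)\Sigma_j},$$
where the sum is over treated active units. Thus $|h_j|\le h_0:=3\delta\sigma/k$. Moreover $p\ge1/2$, because $p$ is a mixture of densities that are each at least $1-4\delta/3$.

Independent Bernoulli$(\theta_j+h_j)$ variables have density $q=\prod_i(1+h_ju_i)$. Under the reference measure, distinct products of the $u_i$ are orthogonal and $Eu_i^2\le16/3$. Therefore
$$\mathcal H^2(p,q)\le2E(p-q)^2\le2\sum_{l\ge2}\binom kl\Big(\frac{16h_0^2}3\Big)^l\lesssim k^2h_0^4\le h_0^2,$$
which verifies (a).

At least half of the blocks have $\chi_j\neq0$ with probability at least $1/2$. Given which blocks these are, and given their $\Sigma_j$, the sum $\sum\chi_j/\Sigma_j$ over them is nonpositive with probability at least $1/2$. When both events occur,
$$\sum_jh_j\le-\frac{2\delta\sigma^2M}{3k}.$$
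So (b) holds with $g=2\delta\sigma^2/(3k)$.

Choose $\delta=c_0\min\{1,\,k^{3/2}/(\sigma\sqrt n)\}$. Then $h_0\sqrt M\le3c_0$ and $g\asymp\min\{\sigma^2/s,\sigma\sqrt{s/n}\}$. Lemma A.3 proves the lower bound in Theorem 3(ii). Taking $\sigma=1/4$ and $s=\lceil n^{1/3}\rceil$ gives $\Lambda(\mathcal P_1)\gtrsim n^{-1/3}$, which completes Theorem 2. ∎

### A.8. Proof of Proposition 1

(i) The lower bound was proved in A.7. For the upper bound, group the clusters by size. Let $m_x\ge1$ clusters have size $x$, and put $n_x=xm_x$. Estimate the mean of $y_i(1)$ in this group by averaging the treated means of the $H$ clusters that contain a treated unit. Use zero if $H=0$.

The count $H$ is binomial, with $m_x$ trials and success probability $\pi\ge1-(1-\eta)^x$. Given $H\ge1$, these clusters are a simple random sample of the group. Each of their treated means is unbiased for its cluster mean, with variance $\lesssim1/x$. The group estimate is therefore conditionally unbiased, with conditional variance
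$$\lesssim\frac1{xH}+\frac{m_x-H}{m_xH}.$$
Now use $1/H\le2/(H+1)$ and the binomial bounds
$$E\frac1{H+1}\le\frac1{m_x\pi},\qquad E\frac{m_x-H}{H+1}\le\frac{1-\pi}\pi,\qquad\Pr(H=0)\le(1-\eta)^{n_x}.$$
The group estimate has mean squared error $\lesssim1/n_x$ and absolute bias at most $(1-\eta)^{n_x}\lesssim1/n_x$.

Average the group estimates with weights $n_x/n$. The groups are independent, and there are at most $\sqrt{2n}$ of them. The variance is therefore $\lesssim1/n$, and the bias is $\lesssim n^{-1/2}$.

(ii) Form the pairs $(2j-1,2j)$ in the order of Section 3.1, and let $D_j=W_{2j-1}-W_{2j}$. Estimate $\tau$ by
$$\frac{\sum_jD_j(Y_{2j-1}-Y_{2j})}{\sum_jD_j^2},$$
truncated to $[-1,1]$ and set to zero if the denominator vanishes. Before truncation, the error has numerator $\sum_jD_j\big(y_{2j-1}(0)-y_{2j}(0)\big)$, which has mean zero. By (A.1) and (A.2), its variance is at most $n+\sum_CN_C^2\lesssim n$.

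Given $A$, the $D_j^2$ are independent, and each equals one with probability at least $\eta$. The denominator therefore exceeds $\eta n/8$, except with exponentially small probability. The root mean squared error is $\lesssim n^{-1/2}$. ∎
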